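# Removing the winner's curse following aggregate tests: Fisher's combination versus quadratic statistics

Claude

*Autonomous unpublished manuscript*

**Abstract.** A group of $m$ Gaussian estimates with known covariance is examined only if an aggregate test rejects at level $t_1$. The standard post-selection interval conditions on this event and also on the sufficient statistic for the nuisance parameters. We show that the cost of the second conditioning depends sharply on the aggregate test. Following Fisher's combination test, the strength of the selection can be estimated from the selected sample itself. If the covariance has bounded condition number and $\log(1/t_1)=o(m/\log^6m)$, this gives conditionally valid intervals that are asymptotically as short as the unadjusted ones, uniformly over all means and contrasts and without randomization. For independent statistics and $\log(1/t_1)\gg m^{1/3}$ in this range, the worst-case median length of every interval with exact conditional coverage diverges. Following a quadratic test such as Wald's or SKAT, no comparable gain is possible. In every dimension and at every mean, a valid level $1-\alpha$ set is shorter than the standard interval by a large factor with probability at most slightly above $\alpha$. For independent statistics and even convex sum tests with bounded curvature away from zero, the quadratic tests are the only ones with this property.

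## 1 Introduction

When individual effects are weak, related measurements are often tested together. Variants are pooled within a gene, voxels within a brain region, and studies within a meta-analysis. The investigator then returns to the groups that passed and asks how large the individual effects are. These effects helped the group pass, so their estimates are inflated. Olshen (1973) already noted that a preliminary test changes the coverage of the intervals that follow it.

The usual remedy is to condition on selection. The conditional law of one estimate depends on all the other means, and the polyhedral method removes these by also conditioning on their sufficient statistic $W$ (Lee et al., 2016). Conditioning on $W$ is optimal among unbiased procedures (Fithian et al., 2014). Heller et al. (2018) developed conditional inference after combining independent $p$-values. Heller, Meir and Chatterjee (2017) treated quadratic and linear tests of dependent statistics, and McGough et al. (2025) treated the $F$-test.

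Heller, Meir and Chatterjee attributed a loss of efficiency to the conditioning on $W$. They proposed hybrid and regime switching intervals that partly avoid it, with guarantees at the global null and asymptotically at each fixed alternative. Their work raises a basic question. If coverage given selection must hold at every mean, how much can be gained by not conditioning on $W$?

Results for other selection rules suggest that little can be gained. Polyhedral intervals after the Lasso typically have infinite expected length (Kivaranovic and Leeb, 2021). The same holds for every interval with exact selective coverage for the mean of a winning group (Hoff and Tokdar, 2025). For the Lasso in proportional dimensions, Ota (2026) shows that, given the model and signs, neither averaging over $W$ nor allowing conservative coverage improves the order of the length. The established way to obtain bounded length is to randomize the selection or to withhold data from it (Tian and Taylor, 2018; Kivaranovic and Leeb, 2020).

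For aggregate tests we find two opposite answers. As an illustration, take $m$ independent statistics with unit variance and selection level $t_1=\exp(-m^\gamma)$, where $1/3<\gamma<1$. As $m\to\infty$, the worst-case median lengths of valid 95% intervals are as follows.

| Aggregate test | Polyhedral interval | Attainable by a valid interval |
|---|---|---|
| Wald | order $m^{(3\gamma-1)/4}$ | no smaller order |
| Fisher's combination | at least order $m^{(3\gamma-1)/4}$ | $2z_{0.975}+o(1)$, the unadjusted length |

The reason is that selection by a sum $\sum_jf(X_j)$ approximately multiplies each marginal density by $e^{\tau f}$, for a single unknown $\tau$. When $f$ is quadratic, this factor can be imitated by dispersing the unknown means. For Fisher's test the factor has a corner at zero, which no normal location mixture can have. The size of the corner reveals $\tau$, and the bias can then be subtracted.

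Several ingredients have precedents. The description of conditioning by an exponential tilt is classical (Bahadur and Ranga Rao, 1960; Diaconis and Freedman, 1988), and Panigrahi and Taylor (2023) use large deviation approximations after randomized selection. In the study of publication bias, where studies are selected one at a time, irregularities in the density of $z$-scores are used to detect and estimate selection (Andrews and Kasy, 2019; Faridani, 2024). We use that idea for a single selected vector with an arbitrary fixed mean.

In § 2 we state the problem. In § 3 we construct the corrected estimator and compare it with exact methods. In § 4 we give the lower bound for quadratic tests, and in § 5 we characterize the sum tests for which the polyhedral interval is optimal up to a constant. Limitations are discussed in § 6. The longer proofs are in the appendices.

## 2 The set-up and the coverage requirements

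Let $X=\hat\beta\sim N(\beta,\Sigma)$, with $\beta\in\mathbb R^m$ unknown and $\Sigma$ known and positive definite. The group is selected when $S(X)>s$. Put
$$t_1=P_0(S>s),\qquad L=\log(1/t_1),\qquad P^*_\beta=P_\beta(\,\cdot\mid S>s).$$
The target is a fixed contrast $\eta'\beta$ with $\eta\ne0$. Its unadjusted standard error is $\sigma_\eta=(\eta'\Sigma\eta)^{1/2}$.

A confidence set $\mathcal C(X)$ with measurable graph is **valid** if
$$P^*_\beta\{\eta'\beta\in\mathcal C(X)\}\ge1-\alpha\qquad\text{for all }\beta\in\mathbb R^m.$$
It is **exact** if equality holds for all $\beta$. Its length $|\mathcal C|$ is its Lebesgue measure. All medians are taken under $P^*_\beta$.

Let $Z=\eta'X$ and $W=X-Z\Sigma\eta/\sigma_\eta^2$. Given $W$ and selection, $Z$ is a $N(\eta'\beta,\sigma_\eta^2)$ variable truncated to a known set $\mathcal A(W)$. Write $F^{\mathcal A}_y$ for its distribution function when $\eta'\beta=y$. The **polyhedral interval**
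$$\mathcal I=\{y:\ \alpha/2\le F_y^{\mathcal A(W)}(Z)\le1-\alpha/2\}$$
is exact.

We consider two families of aggregate tests. A **quadratic test** has a nonconstant statistic $S(x)=x'Kx+a'x$, with $K$ positive semidefinite. This includes the Wald test, SKAT (Wu et al., 2011), and one-sided and two-sided linear tests.

A **sum test** has $S(x)=\sum_jf(x_j)$ with $f\in\mathcal F$. The class $\mathcal F$ consists of the even convex functions $f\not\equiv0$ with $f(0)=0$ that have a Lipschitz derivative on $(0,\infty)$. We say that $f$ has a **corner** if $f'(0+)>0$. We set $f'(0)=0$ and apply $f'$ to vectors coordinatewise. For sum tests we assume that, for a fixed $\kappa$,
$$I_m\preceq\Sigma\preceq\kappa I_m.\tag{2.1}$$
The lower bound is a normalization, since rescaling the argument of $f$ preserves both $\mathcal F$ and the corner. Thus (2.1) covers $z$-scores whose correlation matrix has bounded condition number.

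**Example 2.1.** Fisher's statistic $-2\sum_j\log p_j$ for two-sided $p$-values has $f(x)=-2\log\{2\Phi(-|x|)\}$. On $(0,\infty)$, $f'$ is twice the normal hazard rate. Hence $f''$ lies between two positive constants there, and $f'(0+)=2\sqrt{2/\pi}$. So $f\in\mathcal F$ and $f$ has a corner. Other examples with a corner are $|x|$ and $x^2+\delta|x|$ for any $\delta>0$.

## 3 Estimation following selection by a sum test

### 3.1 Estimating the strength of the selection

If $Y\sim N(\vartheta,1)$, then for every $\vartheta$,
$$\left|E\{e^{-Y^2/2}\cos(\omega Y)\}\right|=2^{-1/2}e^{-(\vartheta^2+\omega^2)/4}|\cos(\omega\vartheta/2)|\le e^{-\omega^2/4}.\tag{3.1}$$
We look for the weakest reweighting of the selected sample that restores this inequality.

**Procedure 3.1.** Put $\Omega=\sqrt{2\log m}$ and $d_m=5\sqrt{(\log m)/m}$.

1. For $t\ge0$ and $0\le\omega\le\Omega$, compute
$$M(t,\omega)=\frac1m\sum_{j=1}^me^{-tf(X_j)-X_j^2/2}\cos(\omega X_j).$$
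2. Let $\hat\tau$ be the smallest $t\ge0$ such that $|M(t,\omega)|\le e^{-\omega^2/4}+d_m$ for all $\omega\in[0,\Omega]$. If there is none, let $\hat\tau=0$.
3. Report $\tilde\beta=X-\hat\tau\,\Sigma f'(X)$.

The procedure does not use the value of $t_1$. Our main result shows that it can restore the distribution that $\eta'X$ had before selection.

**Theorem 3.1.** *Let $f\in\mathcal F$ and assume (2.1).*

*(a) If $f$ has a corner and $L=o(m/\log^6m)$ as $m\to\infty$, then*
$$\sup_{\Sigma,\beta,\eta}\ \sup_{x\in\mathbb R}\left|P^*_\beta\{\eta'(\tilde\beta-\beta)\le x\sigma_\eta\}-\Phi(x)\right|\longrightarrow0.$$

*(b) If $f$ is not a multiple of $x^2$, there are constants $c,C,m_0>0$ and a sequence $r_m=o(\sqrt m)$, depending only on $f$ and $\kappa$, such that for $m\ge m_0$ and $L\le cm$,*
$$\sup_{\Sigma,\beta,\eta}P^*_\beta\{|\eta'(\tilde\beta-\beta)|>r_m\sigma_\eta\}\le Cm^{-2}.$$
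*If $f$ has a corner, one may take $r_m=C\log^{3/2}m$.*

Appendix A contains the proof. No sparsity or signal strength is assumed.

**Corollary 3.1.** *Under the conditions of Theorem 3.1(a), there is a sequence $\epsilon_m\to0$, free of $\Sigma$, $\beta$ and $\eta$, such that*
$$\eta'\tilde\beta\pm(z_{1-\alpha/2}+\epsilon_m)\sigma_\eta$$
*is valid for every sufficiently large $m$.*

*Proof.* If $\delta_m$ is the supremum in part (a), use the critical value $z_{1-\alpha/2+\delta_m}$. ∎

In particular, the resulting test of $\beta_j=0$ has asymptotically the power function of the $z$-test without selection, whether the other coefficients are sparse or dense.

### 3.2 The cost of exact coverage

The coverage in Corollary 3.1 tends to $1-\alpha$ uniformly in $\beta$. Requiring it to equal $1-\alpha$ can cost a power of $m$ in length.

**Theorem 3.2.** *Let $f\in\mathcal F$, $\Sigma=I_m$ and $\alpha<1/2$. There are $c,m_0>0$, depending only on $f$ and $\alpha$, with the following property. If $m\ge m_0$ and $m^{1/3}\le L\le cm$, there are $\beta$ and $\eta$ at which every exact confidence set has median length at least*
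$$c\,\sigma_\eta L^{3/4}m^{-1/4}.$$
*For Fisher's test, one may take $\eta=e_1$ and $\beta$ proportional to $e_1$.*

This is proved in Appendix D. It applies to the polyhedral interval and to the inversion of the uniformly most powerful unbiased selective tests. For Fisher's test, the loss already occurs when one coefficient drives the signal and that coefficient is the target.

## 4 Confidence intervals following selection by a quadratic test

Theorem 3.1 excludes $f(x)=x^2$. The next result shows that this exclusion is necessary. It is nonasymptotic and does not assume (2.1).

**Theorem 4.1.** *There is a universal constant $C$ such that, for every $m$, $\Sigma$, quadratic test, threshold $s$, contrast $\eta$, level $\alpha\in(0,1)$ and valid set $\mathcal C$,*
$$P^*_\beta\left\{|\mathcal C|\le\epsilon\left(\sigma_\eta+|\eta'(X-\beta)|+\frac{|\mathcal I|}{\log(2/\alpha)}\right)\right\}\le\alpha+C\epsilon^{1/4}$$
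*for all $\beta\in\mathbb R^m$ and $\epsilon>0$.*

The proof is in Appendix B. The term $\alpha$ cannot be reduced, since a valid set may be empty with probability $\alpha$.

The comparison is made at each $\beta$ and on the same data, and the competitor may be designed for that particular $\beta$. Even so, it cannot typically be much shorter than the polyhedral interval. Nor can it typically be much shorter than the actual error of the unadjusted estimate.

For the Wald test this determines the minimax length.

**Corollary 4.1.** *Let $S=X'\Sigma^{-1}X$, $t_1\le0.05$ and $\alpha<1/2$. Up to factors depending only on $\alpha$,*
$$\inf_{\mathcal C\ \mathrm{valid}}\ \sup_\beta\ \operatorname{med}\frac{|\mathcal C|}{\sigma_\eta}\ \asymp\ 1+\min\{L^{1/2},\,L^{3/4}m^{-1/4}\},$$
*and the polyhedral interval attains this order.*

The calculation is in Appendix C. Intervals of the unadjusted order of length therefore exist after the Wald test exactly when $L=O(m^{1/3})$. After Fisher's test they exist for $L$ nearly as large as $m$.

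## 5 The sum tests for which the polyhedral interval is optimal

For $\Sigma=I_m$, define the largest possible gain over the polyhedral interval by
$$\mathrm{Gain}_m(f)=\sup\ \operatorname{med}\bigl(|\mathcal I|/|\mathcal C|\bigr).$$
The supremum is over thresholds, means, contrasts and valid sets.

**Theorem 5.1.** *Let $f\in\mathcal F$ and $\alpha<1/2$. If $f$ is a multiple of $x^2$, then $\sup_m\mathrm{Gain}_m(f)<\infty$. For every other $f$, $\mathrm{Gain}_m(f)\to\infty$. If $f$ has a corner, then $\mathrm{Gain}_m(f)\ge c\sqrt m/\log^{3/2}m$ for some $c>0$ and all large $m$.*

*Proof.* The first claim follows from Theorem 4.1 with $\alpha+C\epsilon^{1/4}<1/2$. For the others, take $L=cm$ with $c$ small. By Theorem 3.1(b), the interval $\eta'\tilde\beta\pm r_m\sigma_\eta$ is valid for large $m$. By Theorem 3.2, the median of $|\mathcal I|/\sigma_\eta$ is at least a constant times $\sqrt m$ for some $\beta$ and $\eta$. ∎

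## 6 Discussion

Aggregate tests are usually chosen for their power to detect a group. Our results show that the choice also affects what can be learned afterwards. The statistics $\sum X_j^2$ and $\sum(X_j^2+\delta|X_j|)$ fall on opposite sides of Theorem 5.1 for every fixed $\delta>0$.

Theorem 4.1 covers all the aggregate tests studied by Heller, Meir and Chatterjee. For those tests, avoiding the conditioning on $W$ can improve typical length by at most a constant factor if coverage is to hold at every mean. The theorem concerns length only. It does not limit the gains in sign determination that motivated their hybrid method.

Theorem 3.1 is a result about large groups. We have not optimized its constants or logarithms, and we have not tested Procedure 3.1 numerically. We make no claim about its performance for a gene with a few dozen variants. It remains open whether the logarithmic factors are necessary, and whether the correction extends to ill-conditioned or estimated covariances and to non-Gaussian statistics.

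## Appendix A. Proof of Theorem 3.1

Here $c$ and $C$ are positive constants that depend only on $f$ and $\kappa$ and may change between occurrences. We assume that $L\le m$ and that $m$ is large. Let $G$ be standard normal with density $\varphi$, and put
$$\bar f(\vartheta)=Ef(\vartheta+G),\qquad\bar S(\theta)=\sum_j\bar f(\theta_j).$$
The function $f$ is $f'(0+)|x|$ plus a nonnegative convex function with Lipschitz derivative. Consequently
$$f'^2\le C(1+f),\qquad\bar f'^2\le C(1+\bar f),\qquad0<\bar f''\le C,\qquad|\bar f-f|\le C.\tag{A.1}$$
In particular, $\sqrt{m+S}$ and $\sqrt{m+\bar S}$ are $C$-Lipschitz on $\mathbb R^m$. With $a_\beta=(m+E_\beta S)^{1/2}$, Gaussian concentration gives
$$P_\beta\{|\sqrt{m+S}-a_\beta|>C(1+y)\}\le e^{-y^2},\qquad y\ge0.\tag{A.2}$$
Applying this at $\beta=0$ yields
$$\sqrt{m+s}\le a_0+C(1+\sqrt L)\le C\sqrt m.\tag{A.3}$$

In A.1–A.3 we keep this threshold $s$ but work with $X\sim N(\theta,I_m)$. We write $p(\theta)$ for the selection probability in that model and $P^\theta$ for its conditional law given selection. General $\Sigma$ returns in A.4.

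### A.1 Tilted laws

Fix $\tau_1\in(0,1]$ with $\tau_1\sup\bar f''\le1/2$. For $0\le t\le\tau_1$, consider the density
$$q_{\vartheta,t}(x)=\varphi(x-\vartheta)e^{tf(x)}/z(\vartheta,t).$$
By (A.1), $-\log q_{\vartheta,t}$ is a uniformly bounded perturbation of a function with second derivative at least $1/2$. The Bakry–Émery criterion and the Holley–Stroock perturbation lemma therefore give log-Sobolev and Poincaré inequalities with constants free of $\vartheta$ and $t$ (Bakry et al., 2014).

Let $Y\sim q_{\vartheta,t}$. Since $f'$ is a Lipschitz function plus a bounded one, both $Y$ and $f'(Y)$ are uniformly sub-Gaussian about their means. Also $\operatorname{Var}f(Y)\le C\{1+Ef(Y)\}$. Integration by parts gives
$$\partial_\vartheta\log z=tEf'(Y),\qquad\partial_\vartheta Eg(Y)=\operatorname{Cov}\{Y,g(Y)\}=Eg'(Y)+t\operatorname{Cov}\{f'(Y),g(Y)\}\tag{A.4}$$
for locally Lipschitz $g$ whose derivative grows at most polynomially.

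Let $Q_{\theta,t}=\bigotimes_jq_{\theta_j,t}$. Call $\theta$ **regular** if $|\bar S(\theta)-s|\le\delta m$, where $\delta\le1$ is a small constant. For such $\theta$ we have $\bar S(\theta)\le Cm$. Since $\bar f$ tends to infinity, there is a constant $B$ for which $J=\{j:|\theta_j|\le B\}$ has at least $m/2$ elements.

On the compact set $|\vartheta|\le B+1$, $0\le t\le\tau_1$, each moment of $f(Y)$ is bounded and its variance is bounded away from zero. Hence
$$\partial_tE_{Q_{\theta,t}}S=\operatorname{Var}_{Q_{\theta,t}}S\ge cm.$$
If $\delta$ is small, there is thus a unique $\tau=\tau(\theta)\in[0,\tau_1]$ such that $Q=Q_{\theta,\tau}$ satisfies $E_QS=\max\{s,\bar S(\theta)\}$. For $t\le\tau$ we also have $\operatorname{Var}_{Q_{\theta,t}}S\le Cm$. Put $b=b(\theta)=E_Qf'(X)$. Then
$$\tau\asymp\frac{\{s-\bar S(\theta)\}_+}m,\qquad\|b\|\le C\sqrt m,\qquad\|b-\nabla\bar S(\theta)\|\le C\tau\sqrt m.\tag{A.5}$$
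The last bound follows from $\{\partial_tEf'(Y)\}^2=\operatorname{Cov}\{f(Y),f'(Y)\}^2\le C\operatorname{Var}f(Y)$.

### A.2 The selection probability

**Lemma A.1.** *If $\delta$ and $r_0$ are small enough constants, then for regular $\theta$ and $\|v\|\le r_0$,*
$$\frac{dP^\theta}{dQ}\le C\sqrt m,\qquad p(\theta)\ge\frac c{\sqrt m}\,e^{-\tau\{s-\bar S(\theta)\}},\tag{A.6}$$
$$\left|\log p(\theta+v)-\log p(\theta)-\tau v'b\right|\le C\left(\tau+\frac{1+|v'b|}{\sqrt m}\right).\tag{A.7}$$

*Proof.* Keep $\tau=\tau(\theta)$ and $J$ fixed, and let $\|v\|\le1$. Put
$$w(y)=e^{-\tau(y-s)}1\{y>s\},\qquad N=1+\tau\sqrt m,\qquad\psi(u)=\sum_j\log z(\theta_j+uv_j,\tau).$$
For $0\le u\le1$, let $E_u$ denote expectation under $Q_{\theta+uv,\tau}$, and let $b_u=E_uf'(X)$. Then
$$p(\theta+uv)=e^{\psi(u)-\tau s}E_uw(S).\tag{A.8}$$
Because $\partial_\vartheta Ef'(Y)=\operatorname{Cov}\{Y,f'(Y)\}$ is bounded, $v'b_u=v'b+O(1)$. By (A.4),
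$$\psi(1)-\psi(0)=\tau v'b+O(\tau).\tag{A.9}$$

Split $S=S_1+S_2$ into the sums over $J$ and its complement. Let $\mu(u)$ and $\sigma^2(u)\asymp m$ be the mean and variance of $S_1$. Define
$$\bar w(y,\sigma)=Ew(y+\sigma G),\qquad A(u)=E_u\bar w\{S_2+\mu(u),\sigma(u)\}.$$
The function $w$ has total variation at most 2. The Berry–Esseen theorem for $S_1$, applied given $S_2$, therefore shows that
$$|E_uw(S)-A(u)|\le Cm^{-1/2}=\frac CN(\tau+m^{-1/2}).\tag{A.10}$$
Since $\|w\|_\infty\le1$ and $\|w\|_1=1/\tau$, we have for $\sigma\asymp\sqrt m$ that
$$\bar w\le\frac CN,\qquad|\partial_y\bar w|+|\partial_\sigma\bar w|\le\frac C{N\sqrt m}.\tag{A.11}$$

By Chebyshev's inequality, $S_2+\mu(0)$ is within $C\sqrt m$ of $E_QS$ with $Q$-probability at least $1/2$. If $|y-s|\le C\sqrt m$, then
$$\bar w(y,\sigma)\ge cm^{-1/2}\int_0^{\sqrt m}e^{-\tau x}dx\ge c/N.$$
When $\tau>0$ we have $E_QS=s$. When $\tau=0$ we have $E_QS\ge s$, and $\bar w$ increases in $y$. In both cases $A(0)\ge c/N$.

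Next, (A.4) and $\|v\|_1\le\sqrt m$ give $\mu'(u)=\sum_{j\in J}v_jb_{u,j}+O(\tau\sqrt m)$. Also $(\sigma^2)'=O(\sqrt m)$, so $\sigma'=O(1)$. With $T=\sum_{j\notin J}v_jf'(X_j)$, applying (A.4) to the coordinates outside $J$ gives
$$A'(u)=E_u[\{T+\mu'(u)\}\partial_y\bar w]+\tau\operatorname{Cov}_u(T,\bar w)+\sigma'(u)E_u\partial_\sigma\bar w.$$
Here $\operatorname{Var}_uT\le C$ and $E_uT+\mu'(u)=v'b+O(1+\tau\sqrt m)$. By (A.11),
$$|A'(u)|\le\frac CN\left(\tau+\frac{1+|v'b|}{\sqrt m}\right).$$
By (A.5), the expression in parentheses is at most $C(\delta+r_0+m^{-1/2})$. Choose $\delta$ and $r_0$ small. Then (A.10) gives $E_0w(S)\ge c/N$, and $|\log\{E_1w(S)/E_0w(S)\}|$ is bounded by the right side of (A.7). Together with (A.8) and (A.9), this proves (A.7).

Finally, $dP^\theta/dQ=w(S)/E_0w(S)$, and Jensen's inequality gives $\psi(0)\ge\tau\bar S(\theta)$. These facts prove (A.6). ∎

### A.3 Estimation of the tilt

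**Lemma A.2.** *Suppose that $f$ is not a multiple of $x^2$ and that $\delta$ is small enough. There is a sequence $\varepsilon_m\to0$ such that, for all regular $\theta$,*
$$P^\theta(0\le\tau-\hat\tau\le\varepsilon_m)\ge1-m^{-2}.$$
*If $f$ has a corner, one may take $\varepsilon_m=Cm^{-1/2}\log^{3/2}m$.*

*Proof.* The summands of $M$ lie in $[-1,1]$ and are $C$-Lipschitz in $(t,\omega)$. Apply Hoeffding's inequality with deviation $4\sqrt{(\log m)/m}$ on a grid of mesh $1/m$, which has at most $m^3$ points. Under any product law, with probability at least $1-2m^{-5}$,
$$\sup_{0\le t\le\tau_1,\ 0\le\omega\le\Omega}|M(t,\omega)-EM(t,\omega)|\le d_m.\tag{A.12}$$
By (A.6), this event with $E=E_Q$ has $P^\theta$-probability at least $1-m^{-2}$. We work on that event.

Define
$$\Pi=\frac1{2m}\sum_j\frac{\delta_{\theta_j}+\delta_{-\theta_j}}{z(\theta_j,\tau)},\qquad h(x)=\int\varphi(x-\vartheta)\,\Pi(d\vartheta).$$
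The measure $\Pi$ is symmetric, has mass at most one, and gives mass at least $c$ to $[-B,B]$. Measures with these properties form a vaguely compact set. Under vague convergence, $h$ and each of its derivatives converge pointwise and boundedly. Since $f$ is even,
$$E_QM(t,\omega)=\int e^{(\tau-t)f(x)-x^2/2}h(x)\cos(\omega x)\,dx.$$
By (3.1), the value $t=\tau$ satisfies the constraint in Procedure 3.1. Hence $u=\tau-\hat\tau\in[0,\tau]$, and
$$\left|\int e^{uf(x)-x^2/2}h(x)\cos(\omega x)\,dx\right|\le e^{-\omega^2/4}+2d_m,\qquad0\le\omega\le\Omega.\tag{A.13}$$
The choice of $\tau_1$ ensures that $e^{uf(x)}\le Ce^{x^2/4}$.

*The case of a corner.* Let $g(x)=u^{-1}(e^{uf(x)}-1)e^{-x^2/2}h(x)$, defined by continuity at $u=0$. Take $\omega=\Omega$ in (A.13) and subtract the integral with $u=0$, which is bounded by (3.1). Since $e^{-\Omega^2/4}=m^{-1/2}$,
$$u\left|\int g(x)\cos(\Omega x)\,dx\right|\le Cd_m.$$
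Two integrations by parts give
$$\int g(x)\cos(\Omega x)\,dx=-\frac2{\Omega^2}\left\{f'(0+)h(0)+\int_0^\infty g''(x)\cos(\Omega x)\,dx\right\}.$$
By dominated convergence, $(u,\Pi)\mapsto g''$ is a continuous map from a compact set into $L^1(0,\infty)$. The Riemann–Lebesgue lemma holds uniformly on compact subsets of $L^1$, so the last integral tends to zero uniformly. Since $h(0)\ge c$, we obtain $u\le C\Omega^2d_m$, as claimed.

*The general case.* As in the classical proof of Cramér's decomposition theorem, we use entire functions. Let $\mathcal U$ be the set of $u>0$ for which $e^{uf}$ agrees on $\mathbb R$ with a quotient $H_u$ of entire functions of order at most two. We claim that $\inf\mathcal U>0$, with the convention $\inf\emptyset=\infty$.

Fix $u_0\in\mathcal U$. If $H_{u_0}$ had no zeros or poles, Hadamard's factorization theorem would make it the exponential of a polynomial of degree at most two. Then $f$ would be a multiple of $x^2$. So $H_{u_0}'/H_{u_0}$ has a nonzero integer residue $k$ at some point. For any $u\in\mathcal U$, the identity
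$$H_u'/H_u=(u/u_0)H_{u_0}'/H_{u_0}$$
holds on $\mathbb R$, and hence on $\mathbb C$. Thus $ku/u_0$ is a nonzero integer, and $u\ge u_0/|k|$. This proves the claim.

Choose $\delta$ so that $\tau\le\frac12\inf\mathcal U$ for all regular $\theta$. Suppose that (A.13) held along a sequence $m\to\infty$ with $u\le\tau$ bounded away from zero. Pass to a subsequence on which $(u,\Pi)$ converges. In the limit, $h>0$, and the even continuous function $g_0(x)=e^{uf(x)-x^2/2}h(x)$ has Fourier transform bounded by $e^{-\omega^2/4}$.

By Fourier inversion, $g_0$ extends to an entire function with $|g_0(z)|\le Ce^{|z|^2}$. Also $h$ is entire, with $|h(z)|\le e^{|z|^2/2}$. The limiting $u$ therefore belongs to $\mathcal U$, which is a contradiction. ∎

### A.4 Completion of the proof

Normalize $\sigma_\eta=1$, so that $\|\eta\|\le1$. Put
$$R=\sqrt{L+\log m},\qquad\zeta=(R^2/m)^{1/4}.$$
The set $\{S\le s\}$ is symmetric and convex, so its Gaussian probability is largest at $\beta=0$ (Anderson, 1955). Thus $P_\beta(S>s)\ge e^{-L}$. An event of unconditional probability at most $e^{-2R^2}$ therefore has conditional probability at most $m^{-2}$.

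**Case 1: $a_\beta>\sqrt{m+s}+C_1R$, where $C_1$ is a large constant.** By (A.2), $P^*_\beta$ is within $m^{-2}$ of $P_\beta$ in total variation. The law $P_\beta$ is a mixture of the laws $N(\theta,I_m)$. Under each of these, (3.1) and (A.12) give $\hat\tau=0$ with probability at least $1-2m^{-5}$. So the conditional law of $\eta'(\tilde\beta-\beta)$ is within $Cm^{-2}$ of $N(0,1)$ in total variation.

**Case 2: $a_\beta\le\sqrt{m+s}+C_1R$.** We have $a_\beta\ge a_0$. By (A.3), the numbers $a_0$, $a_\beta$ and $\sqrt{m+s}$ are within $CR$ of one another. Each function $\beta_j\mapsto E_\beta f(X_j)$ is minimized at zero and has bounded second derivative. Hence
$$\|E_\beta f'(X)\|^2\le C(E_\beta S-E_0S)\le CR\sqrt m=C\zeta^2m.\tag{A.14}$$

Write $X=\theta+\xi$, where $\theta\sim N(\beta,\Gamma)$ with $\Gamma=\Sigma-I_m$, and $\xi\sim N(0,I_m)$ is independent of $\theta$. Bauerschmidt and Bodineau (2019) use a similar decomposition to reduce to product measures. We extend $P^*_\beta$ to the pair $(\theta,X)$. Given $\theta$ and selection, $X$ has law $P^\theta$. Define
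$$\mathcal G=\left\{\theta:\ |\bar S(\theta)-s|\le C_2\zeta^2m,\quad|\eta'\nabla\bar S(\theta)|+|\eta'\Gamma\nabla\bar S(\theta)|\le C_2\zeta\sqrt m\right\}.$$
The functions $\sqrt{m+\bar S}$, $\eta'\nabla\bar S$ and $\eta'\Gamma\nabla\bar S$ are $C$-Lipschitz. Moreover, $E\bar S(\theta)=E_\beta S$ and $E\nabla\bar S(\theta)=E_\beta f'(X)$. Gaussian concentration at distance $CR$, together with (A.14), shows that for a large constant $C_2$,
$$P^*_\beta(\theta+u\Gamma\eta\notin\mathcal G)\le m^{-2},\qquad|u|\le1.\tag{A.15}$$

If $L\le cm$ with $c$ small, every $\theta\in\mathcal G$ is regular. By (A.5), on $\mathcal G$,
$$\tau\le C\zeta^2,\qquad|\eta'b|+|\eta'\Gamma b|\le C\zeta\sqrt m.\tag{A.16}$$
Apply (A.7) with $v=u\eta$ and with $v=-u\Gamma\eta$. For $|u|\le u_0$, a small constant, and $\theta\in\mathcal G$, this gives
$$p(\theta+u\eta)\,e^{-u\tau\eta'\Sigma b}=e^{O(\zeta)}p(\theta-u\Gamma\eta).$$

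Let $V=\eta'(X-\beta)-\tau(\theta)\eta'\Sigma b(\theta)$ on $\mathcal G$. Use the Gaussian shift formula first for $\xi$ and then for $\theta$:
$$\begin{aligned}
E[e^{uV};\ \theta\in\mathcal G,\ S>s]
&=e^{u^2\|\eta\|^2/2}E\left[1_{\mathcal G}(\theta)e^{u\eta'(\theta-\beta)}p(\theta+u\eta)e^{-u\tau\eta'\Sigma b}\right]\\
&=e^{u^2\|\eta\|^2/2+O(\zeta)}E\left[1_{\mathcal G}(\theta)e^{u\eta'(\theta-\beta)}p(\theta-u\Gamma\eta)\right]\\
&=e^{u^2/2+O(\zeta)}E\left[1_{\mathcal G}(\theta+u\Gamma\eta)p(\theta)\right].
\end{aligned}$$
Divide by $Ep(\theta)=P_\beta(S>s)$ and use (A.15). Uniformly in $\beta$, $\eta$ and $\Sigma$,
$$E^*_\beta[e^{uV};\ \theta\in\mathcal G]=e^{u^2/2+O(\zeta)},\qquad|u|\le u_0.\tag{A.17}$$
This identity holds for every $f\in\mathcal F$. It implies that $\theta\in\mathcal G$ and $|V|\le C\log m$ outside an event of probability $Cm^{-2}$. If $\zeta\to0$, the continuity theorem for moment generating functions also gives $V\Rightarrow N(0,1)$ along every sequence of parameters in Case 2.

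Finally,
$$\eta'(\tilde\beta-\beta)-V=(\tau-\hat\tau)\eta'\Sigma b-\hat\tau\,\eta'\Sigma\{f'(X)-b\}.$$
Under $Q$, the variable $\eta'\Sigma\{f'(X)-b\}$ is centered and uniformly sub-Gaussian. By (A.6), its absolute value is at most $C\sqrt{\log m}$ with $P^\theta$-probability at least $1-m^{-2}$. Lemma A.2 and (A.16) now show that, with conditional probability at least $1-Cm^{-2}$,
$$|\eta'(\tilde\beta-\beta)-V|\le C\varepsilon_m\zeta\sqrt m+C\zeta^2\sqrt{\log m}.\tag{A.18}$$
Together with Case 1, this proves (b) with $r_m=C(\log m+\varepsilon_m\sqrt m)$.

If $f$ has a corner, the right side of (A.18) is at most $C\zeta\log^{3/2}m$. This tends to zero when $L=o(m/\log^6m)$. Thus $\eta'(\tilde\beta-\beta)\Rightarrow N(0,1)$ along every sequence of parameters, which proves (a). ∎

## Appendix B. Proof of Theorem 4.1

All constants here are universal. After a linear change of variables, we may assume that $\Sigma=I_m$, $\|\eta\|=1$ and $S(x)=\frac12x'Hx+a'x$ with $H\succeq0$. Fix $\beta$ and write $P^*=P^*_\beta$.

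Let $Q$ be the law with density proportional to $e^{\tau S}$ with respect to $P_\beta$. If $E_\beta S\ge s$, take $\tau=0$. Otherwise choose $\tau>0$ so that $E_QS=s$. This is possible because the tilted mean increases continuously to infinity on the range where $D=I_m-\tau H$ is positive definite. Thus
$$Q=N\{D^{-1}(\beta+\tau a),\,D^{-1}\}.$$
Define
$$\nu^2=\operatorname{Var}_QS,\qquad\rho=\tau+1/\nu,\qquad\Delta=S-s,\qquad\Lambda=1+\rho|\eta'\nabla S(X)|,$$
$$U=\eta'\{X-\beta-\tau\nabla S(X)\},\qquad\tilde U=U/(\eta'D\eta)^{1/2}.$$
The variable $U$ is $\eta'DX$ plus a constant. Also $|U|\le|\tilde U|$, and $\tilde U\sim N(0,1)$ under $Q$. We will show that $\Lambda$ bounds the order of the polyhedral length from above and the order of every valid length from below.

**Lemma B.1.** *For $0<\delta\le1$,*
$$E^*e^{|\tilde U|}\le C,\qquad E^*e^{c\rho|S-E_QS|}\le C,\qquad P^*(\rho\Delta\le\delta)\le C\sqrt\delta.$$

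*Proof.* Under $Q$, the variable $Y=(S-E_QS)/\nu$ is a standardized Gaussian polynomial of degree at most two. Hence $E_Qe^{c|Y|}\le C$. Its bounded fourth moment gives $E_QY_+=E_QY_-\ge c$. By the Paley–Zygmund inequality, there is $c_1\in(0,1)$ such that $Q(Y>c_1)\ge c_1$ and $Q(Y\le-c_1)\ge c_1$.

If $\tau=0$, then $P^*\le Q/c_1$, which gives the first two bounds. The third follows from the inequality of Carbery and Wright (2001): a nonzero Gaussian polynomial $g$ of degree at most two satisfies $P(|g|\le\delta\|g\|_2)\le C\sqrt\delta$.

Now let $\tau>0$. Then $dP^*/dQ=w/E_Qw$, where $w=e^{-\tau\nu Y}1\{Y>0\}$. For $r\in\{-1,0,1\}$, let $dQ_r=e^{r\tilde U-r^2/2}dQ$, and let $\Psi_r$ be the distribution function of $Y$ under $Q_r$. It is absolutely continuous. It is also log-concave, because $Y$ is convex in $X$ and marginals of log-concave functions are log-concave (Prékopa, 1973). So $\Psi_r'/\Psi_r$ is nonincreasing.

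By Cauchy–Schwarz, $\Psi_r(-c_1)\ge e^{-r^2}\Psi_0(-c_1)^2\ge c_1^2/e$. For almost every $y\ge0$ it follows that
$$\Psi_r'(y)\le\frac{\log\Psi_r(0)-\log\Psi_r(-c_1)}{c_1}\le C.$$
Put $y_1=\sqrt{2/c_1}$. Then $\Psi_0(y_1)\ge1-c_1/2$ and $\Psi_0(c_1)\le1-c_1$. So for almost every $y\in[0,c_1]$,
$$\Psi_0'(y)\ge c_1\,\frac{\log\Psi_0(y_1)-\log\Psi_0(c_1)}{y_1-c_1}\ge c.$$
These density bounds and $w\le1$ give
$$E_Qw\ge\frac c{1+\tau\nu},\qquad E_{Q_r}w\le\frac C{1+\tau\nu}.$$

Hence $E^*e^{r\tilde U}=e^{r^2/2}E_{Q_r}w/E_Qw\le C$, which is the first bound. The $P^*$-density of $\Delta$ at $x>0$ is at most $C\rho e^{-\tau x}$, which gives the third. If $\tau\nu>1$, then $\rho\le2\tau$, and the same density bound gives the second. If $\tau\nu\le1$, the second follows from $P^*\le CQ$ and $\rho\le2/\nu$. ∎

**Lemma B.2.** *With $\ell=\log(2/\alpha)$, we have $|\mathcal I|\le4\ell\Lambda\max\{1,(\rho\Delta)^{-1}\}$.*

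*Proof.* Let $r=\min\{1,\Delta/|\eta'\nabla S(X)|\}$. By convexity of $S$, the truncation set contains $(Z-r,Z+r)$. Write $\bar\Phi=1-\Phi$. Since the normal hazard rate at $x$ is at least $x$,
$$1-F_y^{\mathcal A}(Z)\le\frac{\bar\Phi(Z-y)}{\bar\Phi(Z-y-r)}\le\exp\{-r(Z-y-r/2)\}.$$
So $y\in\mathcal I$ implies $Z-y\le\ell/r+r/2$. The same argument bounds $y-Z$. Therefore $|\mathcal I|\le2\ell/r+1\le4\ell/r$, and the claim follows. ∎

**Lemma B.3.** *Every valid set satisfies $P^*(|\mathcal C|\le\epsilon\Lambda)\le\alpha+C\sqrt\epsilon$.*

*Proof.* Fix $u,t\in[0,\delta]$, with $\delta$ small. Let $\Pi=N(u\rho a+tD\eta,\ u\rho H)$. The Gaussian moment formula, in this use known as the Hubbard–Stratonovich identity, gives
$$\int e^{h'x}\,\Pi(dh)=\exp\{u\rho S(x)+t\eta'Dx\}.$$
Consider the probability law of $(h,X)$ proportional to $e^{h'x}\,\Pi(dh)\,P^*(dx)$. It has three properties.

1. Given $h$, the law of $X$ is $P^*_{\beta+h}$. Hence $\eta'(\beta+h)\in\mathcal C(X)$ with probability at least $1-\alpha$.
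2. The marginal law of $X$ is $P^*$ tilted by $\exp\{u\rho(S-E_QS)+tU\}$. By Lemma B.1, it is well defined and within $C\delta$ of $P^*$ in total variation.
3. Given $X=x$, the law of $h$ is $N\{u\rho\nabla S(x)+tD\eta,\ u\rho H\}$.

Now draw $X$ from $P^*$, draw $u$ and $t$ independently and uniformly from $[0,\delta]$, and draw $h$ as in property 3. By properties 1 and 2,
$$\Pr\{\eta'\beta+\eta'h\in\mathcal C(X)\}\ge1-\alpha-C\delta.\tag{B.1}$$
Given $X$, we can write $\eta'h=uA+\sqrt u\,BG+t\lambda$, where $G$ is an independent standard normal variable and
$$A=\rho\eta'\nabla S(X),\qquad\lambda=\eta'D\eta,\qquad B^2=\rho\eta'H\eta\ge1-\lambda.$$

We bound the conditional density of this variable. It is at most $1/(\delta|A|)$. This is clear if $B=0$. For $B>0$ and $A\neq0$ it follows from
$$\int_0^\infty\frac1{B\sqrt u}\,\varphi\!\left(\frac{y-uA}{B\sqrt u}\right)du=\frac{e^{(Ay-|Ay|)/B^2}}{|A|}\le\frac1{|A|}.$$
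The density is also at most $2/\delta$. If $\lambda\ge1/2$, this follows from the uniform term $t\lambda$. Otherwise $B^2\ge1/2$, and the density is at most $\delta^{-1}\int_0^\delta(\pi u)^{-1/2}du\le2/\delta$.

Since $\Lambda=1+|A|$, the density is at most $3/(\delta\Lambda)$. By (B.1),
$$1-\alpha-C\delta\le E^*\min\left\{1,\frac{3|\mathcal C|}{\delta\Lambda}\right\}\le1-P^*(|\mathcal C|\le\epsilon\Lambda)+\frac{3\epsilon}\delta.$$
Take $\delta=\sqrt\epsilon$ when $\epsilon$ is small. For other $\epsilon$ the claim is trivial. ∎

To finish, let $T=1+|\eta'(X-\beta)|+|\mathcal I|/\ell$. We have $1+|\eta'(X-\beta)|\le\Lambda(1+|U|)$. Lemmas B.1 and B.2 therefore give $P^*(T>\Lambda/\delta)\le C\sqrt\delta$. By Lemma B.3,
$$P^*(|\mathcal C|\le\epsilon T)\le\alpha+C\sqrt{\epsilon/\delta}+C\sqrt\delta.$$
Taking $\delta=\sqrt\epsilon$ proves the theorem. ∎

## Appendix C. Proof of Corollary 4.1

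Use the notation of Appendix B with $S=\|X\|^2/2$ and $s=q/2$, where $q$ is the upper $t_1$ quantile of $\chi^2_m$. Standard quantile bounds give $q-m\asymp\sqrt{mL}+L$ for $t_1\le0.05$ (Laurent and Massart, 2000; Inglot, 2010). The asserted rate is therefore of the order of
$$r=1+(q-m)^{3/2}/q.$$
With $\gamma=1/(1-\tau)$, we have
$$Q=N(\gamma\beta,\gamma I_m),\qquad\eta'X=\gamma\eta'\beta+\sqrt\gamma\,\tilde U,\qquad\nu^2=m\gamma^2/2+\gamma^3\|\beta\|^2.$$
If $\tau>0$, then also $\gamma m+\gamma^2\|\beta\|^2=q$.

*Upper bound.* We always have $|\eta'X|/\nu\le1+\sqrt2|\tilde U|$. If $\tau>0$, then
$$\tau\le(q-m)/q,\qquad\gamma\|\beta\|\le\sqrt{q-m},\qquad\sqrt\gamma\le1+\sqrt{q-m}.$$
Thus $\Lambda\le Cr(1+|\tilde U|)$ for every $\beta$. By Lemmas B.1 and B.2, the median of $|\mathcal I|$ is at most $C\ell r$.

*Lower bound.* Set $\gamma=1+\min\{1,(q-m)/(2m)\}$. Choose $\beta$ to be a positive multiple of $\eta$ with $\gamma^2\|\beta\|^2=q-\gamma m\ge(q-m)/2$. Then
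$$\eta'(X-\beta)=(\gamma-1)\|\beta\|+\sqrt\gamma\,\tilde U,\qquad1+(\gamma-1)\|\beta\|\ge cr.$$
Hence $1+|\eta'(X-\beta)|\ge cr/(1+\sqrt2|\tilde U|)$. Theorem 4.1 and Lemma B.1 show that every valid set has $P^*(|\mathcal C|\le c_\alpha r)<1/2$, for a sufficiently small $c_\alpha>0$. ∎

## Appendix D. Proof of Theorem 3.2

Take $\|\eta\|=1$. We first compare an exact set with the unadjusted error, and then find a mean at which that error is large.

*Step 1.* Let $\mathcal C$ be exact. We use the completeness argument of Fithian et al. (2014) and Hoff and Tokdar (2025). Fix $\eta'\beta=y$. The bounded function of $W$
$$P_y\{y\in\mathcal C,\ S>s\mid W\}-(1-\alpha)P_y\{S>s\mid W\}$$
has mean zero for every value of the mean of $W$. By completeness of the normal location family, it vanishes almost everywhere. By Fubini's theorem, for almost every $W$, coverage given $W$ and selection equals $1-\alpha$ for almost every $y$.

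Given $W$, selection excludes a bounded interval of values of $Z$, possibly empty. This is a quadratic test in dimension one, with $H>0$. In that case the mixing law in Lemma B.3 has a density for $u>0$, so coverage for almost every $y$ is enough for the proof of Theorem 4.1. Apply that theorem given $W$ and average over $W$. For every $\beta$,
$$P^*_\beta\{|\mathcal C|\le\epsilon(1+|\eta'(X-\beta)|)\}\le\alpha+C\epsilon^{1/4}.\tag{D.1}$$

*Step 2.* Return to the notation of Appendix A, where now $\Gamma=0$ and $\theta=\beta$. Let $\Delta_0=s-\bar S(0)$. Since $t_1\to0$, the central limit theorem gives $\Delta_0>0$ for large $m$. By (A.3), $\Delta_0\le C\sqrt{mL}$. So $\theta=0$ is regular when $L/m$ is small. Then (A.5) and (A.6) give $L\le C\Delta_0^2/m+\log(C\sqrt m)$. Because $L\ge m^{1/3}$,
$$\Delta_0\asymp\sqrt{mL}.$$

Choose $\beta=(a,\dots,a)'$ with $\bar S(\beta)-\bar S(0)=\Delta_0/2$, and let $\eta=\beta/\|\beta\|$. Here $a$ is bounded, and $\bar f''$ is bounded below on compact sets. Hence $\|\beta\|^2\le C\Delta_0$. For Fisher's test, $\bar f''$ is bounded below on all of $\mathbb R$, so the same bound holds if $\beta$ is instead chosen proportional to $e_1$.

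By convexity,
$$\eta'\nabla\bar S(\beta)\ge\frac{\bar S(\beta)-\bar S(0)}{\|\beta\|}\ge c\sqrt{\Delta_0}.$$
By (A.5), $\tau(\beta)\asymp\Delta_0/m$ and $\eta'b\ge c\sqrt{\Delta_0}-C\Delta_0/\sqrt m$. When $L/m$ is small, it follows that
$$\tau\eta'b\ge c\Delta_0^{3/2}/m\ge cL^{3/4}m^{-1/4}.$$

This $\beta$ falls under Case 2 of A.4, and it lies in $\mathcal G$ by (A.15). So $\eta'(X-\beta)=\tau\eta'b+V$, where $V$ has a uniformly bounded exponential moment by (A.17). Therefore
$$1+|\eta'(X-\beta)|\ge\frac{cL^{3/4}m^{-1/4}}{1+|V|}.$$
Since $\alpha<1/2$, combining this with (D.1) proves the theorem. ∎
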